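# THE $L_1$ COST OF SELECTING A VARIABLE BANDWIDTH ON TWO PARTITIONS OF THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet, Biau and Rouvière (2005) select the bandwidth of a kernel density estimate on $r$ location cells and $s$ sample point cells, at an additive $L_1$ cost of order $\sqrt{rs\log n/n}$. We study how far this can be improved for the naive kernel on the real line, with a constant bandwidth on each pair of intervals. For $r,s\ge10$ and $6/\sqrt n\le\varepsilon\le1$, we show that the minimax risk over all densities whose best estimate in this family has expected error at most $\varepsilon$ is of order

$$\varepsilon+\min\Big\{1,\ \sqrt{\frac{rs}{n}},\ \Big(\varepsilon^2+\frac{r\log(2+n\varepsilon^2)}{n}\Big)^{1/3}\Big\},$$

up to a factor $\sqrt{\log n}$ in the middle entry. Hence, when $rs\to\infty$ and $rs=o(n)$, the product $rs$ in the additive term is unavoidable, whatever the leading constant. On an open range of polynomial growth rates of $r$ and $s$, so is the logarithm. The last entry comes from a new oracle inequality that does not involve $s$. For $r\le n$ and $s\ge(n/r)^{1/3}$, the smallest achievable worst-case ratio to the oracle error has exact order $r^{1/3}n^{1/6}$.

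*Index Terms* — Variable kernel estimate, oracle inequality, minimax lower bound, partition, square function.

*AMS Classification*: 62G07, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R$. A *variable kernel estimate* of $f$ has the form

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{h(x,X_i)}K\Big(\frac{x-X_i}{h(x,X_i)}\Big).\tag{1.1}$$

It is a *balloon estimate* if the bandwidth depends only on $x$, and a *sample point estimate* if it depends only on $X_i$ (Breiman, Meisel and Purcell, 1977). Jones (1990) discusses both types and their combination.

A fixed bandwidth can be chosen from the data so that the expected $L_1$ error is at most a constant times the optimal one, plus $O(\sqrt{\log n/n})$ (Devroye and Lugosi, 1997). This fails for unrestricted balloon estimates. Devroye and Lugosi (2000) show that every data-based choice then loses a factor of order at least $n^{1/10}$, even on monotone convex densities. Positive results were obtained for intermediate families by Devroye, Lugosi and Udina (2000), who partition the sample, and by Berlinet, Biau and Rouvière (2005), who use one partition for $x$ and another for $X_i$.

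We consider the basic model of the latter paper. The kernel is $K=\frac12\mathbf 1_{[-1,1]}$. A parameter $\theta\in\Theta_{r,s}$ consists of a partition of $\mathbb R$ into at most $r$ intervals $A_j$ (*location cells*), a partition into at most $s$ intervals $B_k$ (*sample cells*), and real numbers $h_{jk}$. Set

$$K_\theta(x,y)=\frac{\mathbf 1_{[|x-y|\le h_{jk}]}}{2h_{jk}}\ \text{ on }A_j\times B_k,\qquad f_{n,\theta}(x)=\frac1n\sum_{i=1}^nK_\theta(x,X_i).$$

As in that paper, $K_\theta=0$ where $h_{jk}\le0$. We write $s=\infty$ when the bandwidth on each $A_j$ is an arbitrary measurable function of $y$. The *oracle error* is

$$R_n(f;r,s)=\inf_{\theta\in\Theta_{r,s}}\mathbf E\int|f_{n,\theta}-f|\le1.$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. For $n\ge2$ and finite $s$, Theorem 3.1 of Berlinet, Biau and Rouvière (2005), with $\lfloor n/2\rfloor$ validation points, provides an estimate $f_n$ such that, for every $f$,

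$$\mathbf E\int|f_n-f|\le44\,R_n(f;r,s)+C\sqrt{\frac{rs\log n}{n}}.\tag{1.2}$$

The product $rs$ comes from counting parameters, and there is reason to doubt that it is needed. On the line, at most $r+s-1$ of the pairs $A_j,B_k$ intersect, so a local smoother uses few of the $rs$ bandwidths. We know of no earlier lower bound for this family. To measure the true cost of selection, we study

$$M_n(\varepsilon;r,s)=\inf_{g_n}\ \sup\Big\{\mathbf E\int|g_n-f|:\ R_n(f;r,s)\le\varepsilon\Big\},$$

where $g_n$ ranges over all estimates, of kernel type or not. Every oracle inequality gives an upper bound on $M_n$.

For $r,s\ge10$ and $6/\sqrt n\le\varepsilon\le1$, we determine $M_n$ within a factor of order $\sqrt{\log n}$, and within a constant factor once $s$ exceeds an explicit threshold. As an additive inequality, (1.2) is essentially optimal. However, the two partitions play different roles: beyond the threshold, further sample cells do not increase the order of $M_n$.

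Section 2 describes the selection procedure. Section 3 states the bounds, Section 4 works out examples, and Section 5 contains the proofs.

## 2 Automatic selection through a pilot estimate

We first estimate $f$ without reference to the kernel family, and then look for a member of the family close to the result. The pilot is a penalized minimum distance estimate in the manner of Yatracos (1985). Step function estimates with guarantees of this kind are well known (Chan, Diakonikolas, Servedio and Sun, 2014; Baraud, Halconruy and Maillard, 2022), and we claim no novelty for this section.

Let $\mu_n$ be the empirical measure. For a signed measure $\nu$, let $\|\nu\|_N$ be the supremum of $|\nu(A)|$ over unions $A$ of at most $N$ intervals. These sets have Vapnik–Chervonenkis dimension $2N$, so $\mathbf E\|\mu_n-f\|_N\le C_1\sqrt{N/n}$ for a universal $C_1$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Put

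$$v_N=(C_1+1)\sqrt{N/n},\qquad Z=\sup_{N\ge1}\big(\|\mu_n-f\|_N-v_N\big)_+.$$

The bounded difference inequality gives $\mathbf P\{Z>t\}\le\sum_Ne^{-2N-2nt^2}$, whence $\mathbf EZ\le n^{-1/2}$.

For a compactly supported step function $w$ with $J(w)$ jumps, define

$$\operatorname{crit}(w)=v_{J(w)}+\sup_{N\ge1}\big(\|w-\mu_n\|_N-v_N\big)_+.$$

The *pilot estimate* $\hat f_n$ minimizes this criterion to within $1/n$ among step functions with rational breakpoints and values. With $N=J(w)+J(w')$, we have $v_N\le v_{J(w)}+v_{J(w')}$, and therefore

$$\int|w-w'|\le2\|w-w'\|_N\le4\operatorname{crit}(w)+4\operatorname{crit}(w').$$

Also, $\operatorname{crit}(w)\le v_{J(w)}+\int|w-f|+Z$. Thus

$$\mathbf E\int|\hat f_n-f|\le9\int|w-f|+8v_{J(w)}+12n^{-1/2}$$

for every rational $w$, and by approximation for every $w$. For $\tau>0$, introduce the subadditive functional

$$\Gamma_\tau(u)=\inf_w\Big\{\int|u-w|+\tau J(w)\Big\}.$$

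Since $\sqrt{J/n}\le\tau J+1/(n\tau)$, we obtain, for every $\tau>0$,

$$\mathbf E\int|\hat f_n-f|\le C\Big(\Gamma_\tau(f)+\frac1{n\tau}+\frac1{\sqrt n}\Big).\tag{2.1}$$

Finally, for finite $s$, let $\hat\theta$ minimize $\int|f_{n,\theta}-\hat f_n|$ to within $1/n$ over the rational members of $\Theta_{r,s}$. For any fixed $\theta$, almost surely no observation is a cell endpoint, so $f_{n,\theta}$ is an $L_1$ limit of estimates with rational parameters. The triangle inequality gives

$$\mathbf E\int|f_{n,\hat\theta}-f|\le R_n(f;r,s)+2\,\mathbf E\int|\hat f_n-f|+\frac1n.\tag{2.2}$$

## 3 The cost of selecting a variable kernel estimate

We first note that the oracle cannot beat the parametric rate.

**Proposition 3.1** *For every density $f$ and all $n,r\ge1$, we have $R_n(f;r,\infty)\ge c/\sqrt n$.*

Define

$$\Delta_n(\varepsilon,r)=\Big(\varepsilon^2+\frac{r\log(2+n\varepsilon^2)}{n}\Big)^{1/3}.$$

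**Theorem 3.1** *For every density $f$ and all $n,r\ge1$, the pilot estimate satisfies*

$$\mathbf E\int|\hat f_n-f|\le C\,\Delta_n\big(R_n(f;r,\infty),r\big).$$

*For every finite $s$, the selected kernel estimate satisfies*

$$\mathbf E\int|f_{n,\hat\theta}-f|\le C\,\Delta_n\big(R_n(f;r,s),r\big).$$

The pilot depends on neither $r$ nor $s$. The proof uses the stochastic part of the oracle error to show that $f$ is close to a step function with few jumps.

Our main result says that Theorem 3.1 and (1.2) together are nearly optimal.

**Theorem 3.2** *Let $r\ge10$, $10\le s\le\infty$ and $6/\sqrt n\le\varepsilon\le1$. Then*

$$M_n(\varepsilon;r,s)\ge c\Big[\varepsilon+\min\Big\{1,\sqrt{\frac{rs}n},\Delta_n(\varepsilon,r)\Big\}\Big],$$

$$M_n(\varepsilon;r,s)\le C\Big[\varepsilon+\min\Big\{1,\sqrt{\frac{rs\log n}n},\Delta_n(\varepsilon,r)\Big\}\Big].$$

*In particular, if $s\ge n\Delta_n(\varepsilon,r)^2/r$, then $M_n(\varepsilon;r,s)$ has exact order $\min\{1,\Delta_n(\varepsilon,r)\}$.*

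Thus both the exponent and the logarithm in Theorem 3.1 are optimal. We draw two consequences, for additive and for multiplicative inequalities.

**Corollary 3.1** *Let $A\ge1$, $r,s\ge10$ and $CA^2\le rs\le cn/A^4$. For every estimate $g_n$ there is a density $f$ such that*

$$\mathbf E\int|g_n-f|\ge A\,R_n(f;r,s)+c\sqrt{\frac{rs}n}.$$

**Corollary 3.2** *For $n\ge36$, $10\le r\le n$ and $10\le s\le\infty$,*

$$c\min\big\{\sqrt{rs},\,r^{1/3}n^{1/6}\big\}\le\inf_{g_n}\sup_f\frac{\mathbf E\int|g_n-f|}{R_n(f;r,s)}\le C\min\big\{\sqrt{rs\log n},\,r^{1/3}n^{1/6}\big\}.$$

The factor $\log n$ cannot in general be deleted from the upper bound of Theorem 3.2.

**Theorem 3.3** *If $s\ge1000$, $r\ge50s\log s$ and $r(s\log s)^3\le n$, then*

$$M_n\Big(\frac1r+\frac2{\sqrt n};r,s\Big)\ge c\sqrt{\frac{rs\log s}n}.$$

The lower bounds use bandwidths with zero or negligible bias. This idea is due to Sain and Scott (2002), and Devroye and Lugosi (2000) used it for their lower bound. The new ingredient is the interaction of the two partitions. We place all relevant sample cells in one short interval, and let every location cell reuse the observations in that interval through its own wide windows.

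We treat only the line and the naive kernel, and impose no smoothness or shape restriction on $f$. We do not determine the exact logarithmic factor for every $s$ below the threshold of Theorem 3.2.

## 4 Examples

**Example 1** Let $f$ be uniform on $[0,1]$. For $x$ in the $j$th quarter and $y$ in the $k$th quarter of this interval, put

$$h_{jk}=\frac{\kappa_j(|j-k|+1)}4,\qquad\kappa_j=\sum_{k=1}^4\frac1{2(|j-k|+1)}\ge\frac{25}{24}.\tag{4.1}$$

Use the zero kernel for $x\notin[0,1]$. Since $h_{jk}\ge|x-y|$, the estimate has mean $\sum_k1/(8h_{jk})=1$ on $[0,1]$. The kernel takes values in $[0,2]$, so $R_n(f;6,4)\le n^{-1/2}$. The rate of Proposition 3.1 is therefore attained with a fixed number of cells, and the remainder in (1.2) need not be negligible.

**Example 2** Take $r=s=\lfloor n^a\rfloor$ with $0<a<1$. For $a<1/4$, the best ratio to the oracle error is of order $n^a$, up to $\sqrt{\log n}$. For $a\ge1/4$, its exact order is $n^{(1+2a)/6}$. Inequality (1.2) gives no information when $a\ge1/2$. Theorem 3.1 still gives an error $O((r\log n/n)^{1/3})$ whenever the oracle error is $O(\sqrt{r/n})$.

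**Example 3** Take $r=\lfloor n^a\rfloor$ and $s=\lfloor n^b\rfloor$, where $b>0$ and $a+3b<1<3a+b$. One such choice is $a=1/2$, $b=1/7$. Theorem 3.3 applies for large $n$, and $1/r+2/\sqrt n=o(\sqrt{rs/n})$. Hence the remainder $\sqrt{rs\log n/n}$ in (1.2) has the optimal order, for any estimate and any fixed leading constant.

**Example 4** Suppose that $r_n\ge10$ and $s_n\ge\log n$. Then $M_n(\varepsilon_n;r_n,s_n)\to0$ for every sequence $\varepsilon_n\to0$ if and only if

$$r_n\log n=o(n).$$

Sufficiency follows from Theorem 3.1, and necessity from Theorem 3.2 with $\varepsilon_n=n^{-1/4}$. By comparison, (1.2) requires $r_ns_n\log n=o(n)$.

## 5 Proofs

### 5.1 Upper bounds

A *piece* is a function $a\mathbf 1_I$, where $a>0$ and $I$ is a bounded interval of positive length. Its *mass* is $a|I|$. For a finite collection $G$ of pieces, put

$$u_G=\sum_Ga\mathbf 1_I,\qquad V_G=\sum_G\frac a{|I|}\mathbf 1_I,\qquad\Lambda(G)=\int\sqrt{V_G}.$$

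The functional $\Lambda$ is subadditive under unions. The next proof uses the level set argument behind the atomic decomposition of tent spaces (Coifman, Meyer and Stein, 1985). See DeVore (1998) and DeVore and Ron (2010) for related approximation bounds.

**Lemma 5.1** $\Gamma_\tau(u_G)\le64\sqrt\tau\,\Lambda(G)$.

**Proof** First let $u\ge0$ be a step function with total variation $T$ and support of measure $\ell$. Consider $w=\gamma\lfloor u/\gamma+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. Then $\int|u-w|\le\gamma\ell$ and $\mathbf EJ(w)\le T/\gamma$. Optimizing $\gamma$ gives $\Gamma_\tau(u)\le2\sqrt{\tau T\ell}$.

Let $\Omega_k=\{V_G>4^k\}$ for $k\in\mathbb Z$. Partition $G$ into the classes $G_k$ defined by

$$|I\cap\Omega_k|>|I|/2\ge|I\cap\Omega_{k+1}|.$$

Let $U_k$ be the union of the intervals of $G_k$. A minimal subcover has overlap at most two, so $|U_k|\le4|\Omega_k|$. The total variation of $u_{G_k}$ is at most

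$$2\sum_{G_k}a\le4\int_{U_k\setminus\Omega_{k+1}}V_G\le4^{k+2}|U_k|.$$

Hence $\Gamma_\tau(u_{G_k})\le32\sqrt\tau\,2^k|\Omega_k|$. To conclude, use $\sum_k2^k|\Omega_k|\le2\Lambda(G)$. ■

Now fix a location partition, ignoring cells reduced to a point. For each cell $A$, each finite endpoint $e$ of $A$ and each $\nu\in\mathbb Z$, call

$$Q=\{x\in A:2^\nu\le|x-e|<2^{\nu+1}\}$$

a *shell*. Every point lies in at most two shells. Sums over $Q$ run over all shells.

**Lemma 5.2** *If each piece of $G$ is supported in a single cell, then $\sum_Q(\int_Qu_G)^{1/2}\le40\Lambda(G)$.*

**Proof** Fix $A$ and $e$, say $e=0$ and $A\subset[0,\infty)$. Let $m_k$ be the mass of the pieces in $A$ with $2^k<\sup I\le2^{k+1}$. The right half of each such $I$ lies in $W_k=A\cap[2^{k-1},2^{k+1}]$. Minkowski's integral inequality in $\ell_2$ gives

$$\int_{W_k}\sqrt{V_G}\ge\Big(\sum_G\frac a{|I|}|I\cap W_k|^2\Big)^{1/2}\ge\frac{\sqrt{m_k}}2.$$

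Thus $\sum_k\sqrt{m_k}\le4\int_A\sqrt{V_G}$. These pieces put mass at most $2^{\nu-k+1}m_k$ in the shell of index $\nu\le k$, and none in shells of larger index. Since $\sum_{\nu\le k}2^{(\nu-k+1)/2}<5$, the shells of $(A,e)$ contribute at most $20\int_A\sqrt{V_G}$. Sum over $A$ and $e$. ■

For $\theta\in\Theta_{r,\infty}$, the estimate $f_{n,\theta}$ is a sum of pieces, at most one for each observation $X_i$ and cell $A_j$. If $h>0$ is the corresponding bandwidth, the piece has

$$a=\frac1{2nh},\qquad I=A_j\cap[X_i-h,X_i+h].$$

Write

$$m=\int f_{n,\theta},\qquad\sigma=\int\Big(\frac1n\sum_iK_\theta(x,X_i)^2\Big)^{1/2}dx=\int\Big(n\sum a^2\mathbf 1_I\Big)^{1/2}.$$

Let $\Phi(z)=\min\{z,\sqrt{\tau z}\}$, which is concave and 1-Lipschitz on $[0,\infty)$. Define

$$Y=\min_G\Big\{\int(f_{n,\theta}-u_G)+\sqrt\tau\,\Lambda(G)\Big\},$$

where $G$ ranges over subcollections of the pieces of $f_{n,\theta}$.

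**Lemma 5.3** *Suppose that the observations are distinct and that none is a cell endpoint. For $0<\rho\le1/2$,*

$$Y\le C\sqrt\tau\Big(\frac\sigma{\sqrt\rho}+\sqrt{r(1+m)\log(2+\sigma)}\Big)+C\sqrt\rho\sum_Q\Phi(\mu_n(Q)).$$

**Proof** Write $t=|I|$ and $b_0=\lceil2\log_2(2+\sigma)\rceil$. All pieces are kept, except for some in Step 5.

*Step 1: long pieces and full pieces.* If $t\ge\rho h$, then $a/t\le2na^2/\rho$. Together these pieces have $\Lambda\le\sigma\sqrt{2/\rho}$. The pieces that fill their cell have $\Lambda\le\sqrt{rm}$, by Cauchy–Schwarz.

Each remaining interval has one endpoint from its cell and one from its window. By symmetry, it suffices to treat those that run from the left endpoint $e$ of their cell to $X_i+h$. Let $\ell_e\le\infty$ be the length of this cell, and put $d=e-X_i=h-t$. Then

$$d<h<2d,\qquad t<2\rho d,\qquad t\le\ell_e.$$

*Step 2: groups.* A *group* $G$ is a set of such pieces with the same $e$. Put $\eta_G=\operatorname{Card}(G)/n$. Let $G_l$ consist of its pieces with $2^l\le t<2^{l+1}$, let $m_{G,l}$ be their mass, and put

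$$\sigma_{G,l}=2^l\Big(n\sum_{G_l}a^2\Big)^{1/2}.$$

Write $\sigma_{e,l}$ when $G$ contains all the pieces under consideration at $e$. We have

$$\Lambda(G)\le\sum_l\sqrt{2m_{G,l}},\qquad m_{G,l}\le2\sqrt{\eta_G}\,\sigma_{G,l},\qquad\sum_{e,l}\sigma_{e,l}\le2\sigma.\tag{5.1}$$

The first two inequalities follow from Cauchy–Schwarz. For the third, all pieces of level $l$ at $e$ cover $(e+2^{l-1},e+2^l)$, and these intervals are disjoint over the pairs $(e,l)$ that occur.

Say that $G$ has *peak* $p$ if $m_{G,l}\le p\,2^{-|l-l_0|}$ for some real $l_0$ and all $l$. Consider at most $4r$ groups, with total mass at most $M$ and peaks summing to at most $P$. For $L\ge1$, apply Cauchy–Schwarz to the levels with $|l-l_0|\le L$, and sum a geometric series over the others. This gives

$$\sum_G\Lambda(G)\le C\sqrt{r(LM+2^{-L}P)}.\tag{5.2}$$

Call a group *homogeneous* if all its values of $d$ lie in some interval $[H,4H]$. Then $1/(16nH)\le a\le1/(2nH)$, so

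$$m_{G,l}\le\min\big\{\eta_G2^l/H,\ 32H\sigma_{G,l}^22^{-l}\big\}.$$

Such a group therefore has peak $(32\eta_G\sum_l\sigma_{G,l}^2)^{1/2}$. Disjoint groups at the same $e$ satisfy $\sum_G\eta_G\le1$ and $\sum_G\sigma_{G,l}^2\le\sigma_{e,l}^2$. By Cauchy–Schwarz and (5.1), any family of disjoint homogeneous groups has peaks summing to at most

$$\sqrt{32}\sum_{e,l}\sigma_{e,l}\le12\sigma.\tag{5.3}$$

*Step 3: pieces with $d\ge\ell_e$.* Assign a piece to class $b_0$ if $\mu_n([X_i,e])>2^{-b_0}$, and to class $b>b_0$ if $2^{-b}<\mu_n([X_i,e])\le2^{1-b}$. For $b>b_0$, there are at most $n2^{1-b}$ pieces of class $b$ at each $e$. By (5.1) and $\sigma\le2^{b_0/2}$, every class $b\ge b_0$ has total mass at most

$$M_b=(6+m)2^{(b_0-b)/2}.$$

Fix $b$. At each $e$, let $H_e$ be the smallest value of $d$ in class $b$. Split the class at $e$ into a homogeneous group, with $d\le4H_e$, and a *remote* group, with $d>4H_e$. Since $t\le\ell_e$ and $a\le1/(2nd)$, the remote group has peak $n^{-1}\sum\ell_e/d$, where the sum runs over its pieces and $l_0=\log_2\ell_e$.

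To add these peaks, fix $i$ and $\nu$, and consider the remote pieces of $X_i$ with $2^\nu\le d<2^{\nu+1}$. Their cells are disjoint and lie in $X_i+[2^\nu,2^{\nu+2}]$, so their ratios $\ell_e/d$ sum to at most 3. If such a piece exists, then $X_i+[2^{\nu-1},2^{\nu+1})$ contains $[e-H_e,e]$, and hence has empirical mass greater than $2^{-b}$. This can happen for at most $2^{b+1}$ values of $\nu$. The remote peaks thus sum to at most $6\cdot2^b$.

By (5.3), we may apply (5.2) to class $b$ with $P=18\cdot2^b$ and $L=2b$. The total contribution of this step to $\Lambda$ is at most

$$C\sum_{b\ge b_0}\sqrt{r(bM_b+2^{-b})}\le C\sqrt{r(1+m)b_0}.$$

For the remaining pieces, let $e'\le e$ be the right endpoint of the cell containing $X_i$.

*Step 4: pieces with $d<\ell_e$ and $e-e'>d/2$.* Group these by $e$ and by the integer $\nu$ with $2^\nu\le e-e'<2^{\nu+1}$. The groups are homogeneous, since $2^\nu\le d<2^{\nu+2}$.

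We count them by a packing argument of the kind used for well-separated pairs (Callahan and Kosaraju, 1995). For fixed $\nu$, the intervals $(e-2^\nu,e)$ that occur are disjoint, because $\ell_e>2^\nu$. They are covered by cells of length less than $2^{\nu+1}$. The number of groups is therefore at most

$$\sum_\nu2^{-\nu}\sum_{j:\,|A_j|<2^{\nu+1}}|A_j|\le4r.$$

By (5.3) and (5.2) with $L=b_0$, their contribution to $\Lambda$ is at most $C\sqrt{r(1+m)b_0}$.

*Step 5: pieces with $d<\ell_e$ and $e-e'\le d/2$.* Group these by $e$ and by the shell $Q$ at $e'$ that contains $X_i$. If $Q$ has index $\nu$, then

$$2^\nu\le d<2^{\nu+2},\qquad e'\le e<e'+2^{\nu+1},\qquad\ell_e>2^\nu.$$

Each $Q$ therefore gives at most two groups. In each of them, $\sum a\le2^{-\nu-1}\mu_n(Q)$ and $t<\rho2^{\nu+3}$. So the mass of the group is at most $4\rho\mu_n(Q)$, and (5.1) gives

$$\Lambda(G)\le\sum_{l:\,2^{l-\nu}<8\rho}\sqrt{2^{l-\nu+1}\mu_n(Q)}\le C\sqrt{\rho\mu_n(Q)}.$$

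Discard the group if $\mu_n(Q)\le\tau$, and keep it otherwise. In either case it contributes at most $C\sqrt\rho\,\Phi(\mu_n(Q))$ to $Y$. Adding the five steps proves the lemma. ■

We need one probabilistic estimate. Fix $\theta$ with $\varepsilon=\mathbf E\int|f_{n,\theta}-f|<\infty$, and put $g=\mathbf Ef_{n,\theta}$. Then $\int|g-f|\le\varepsilon$ and $\mathbf E\int|f_{n,\theta}-g|\le2\varepsilon$. For independent centered variables $\xi_i$, symmetrization and Khintchine's inequality give $\mathbf E(\sum\xi_i^2)^{1/2}\le2\sqrt2\,\mathbf E|\sum\xi_i|$. Consequently,

$$\int\mathbf E\Big(\frac1n\sum_i\big(K_\theta(x,X_i)-g(x)\big)^2\Big)^{1/2}dx\le6\sqrt n\,\varepsilon.\tag{5.4}$$

**Proof of Theorem 3.1** Fix $\theta\in\Theta_{r,\infty}$ with $\varepsilon\le2$, and put $D=n\varepsilon^2+r\log(2+n\varepsilon^2)$. We have $\mathbf Em\le3$, and (5.4) gives $\mathbf E\sigma\le3+6\sqrt n\,\varepsilon$. Let $\Psi=\sum_Q\Phi(\int_Qf)\le2$. Lemma 5.3, Cauchy–Schwarz and Jensen's inequality yield

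$$\mathbf EY\le C\sqrt{\tau D/\rho}+C\sqrt\rho\,\Psi.$$

On the other hand, if $G$ attains the minimum defining $Y$, then Lemma 5.2 gives

$$\Psi\le2\int|f-u_G|+40\sqrt\tau\,\Lambda(G)\le2\int|f-f_{n,\theta}|+40Y.$$

Thus $\Psi\le2\varepsilon+40\,\mathbf EY$. Substitute this in the previous bound, and take for $\rho$ a sufficiently small universal constant. We obtain $\mathbf EY\le C(\varepsilon+\sqrt{\tau D})$. By Lemma 5.1,

$$\Gamma_\tau(f)\le\varepsilon+64\,\mathbf EY\le C(\varepsilon+\sqrt{\tau D}).$$

Now (2.1) with $\tau=(n^2D)^{-1/3}$ gives $\mathbf E\int|\hat f_n-f|\le C(D/n)^{1/3}$. Taking the infimum over $\theta$ proves the first assertion. The second follows from (2.2). ■

### 5.2 Lower bounds

**Proof of Proposition 3.1** Fix $\theta$; we may assume that $\varepsilon\le1/20$. Let $\alpha$ and $\beta$ be quantiles of $f$ of orders $0.1$ and $0.9$. For $x\in[\alpha,\beta]$, put $k(x)=1/(2\max\{x-\alpha,\beta-x\})$, so that $\int_\alpha^\beta k=\log2$. Since $K_\theta(x,y)\le1/(2|x-y|)$, we have $K_\theta(x,X_1)\le k(x)$ with probability at least $0.1$. Therefore

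$$\int_\alpha^\beta\mathbf E|K_\theta(x,X_1)-g(x)|\,dx\ge0.1\,(0.8-\varepsilon-\log2)>\frac1{200}.$$

The left side is at most the left side of (5.4). ■

All our constructions share the following setting. The *source* is an interval $S=[-\lambda,0]$. It carries a positive density $f_S\le25/(24\lambda)$ that gives mass $1/4$ to each quarter of $S$. This density is constant on each of $r_0$ intervals refining the quarters, and $U$ denotes a random variable with density $f_S$. Unless stated otherwise, $f_S$ is uniform and $r_0=4$.

The *target* is a bounded interval $T\subset[1,\infty)$. We specify a bandwidth $h$ on $T\times S$, constant on the products of $r'$ intervals of $T$ and $s'$ intervals of $S$. Where $h>0$, the corresponding kernel is

$$K_h(x,y)=\frac{\mathbf 1_{[x\le y+h]}}{2h}.$$

**Lemma 5.4** *Let $g\ge0$ be integrable and supported on $T$, and let $f=(f_S+g)/(1+\int g)$. Then*

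$$R_n(f;r_0+r'+3,s'+4)\le\int_T|g(x)-\mathbf EK_h(x,U)|\,dx+\frac1{\sqrt n}\Big(1+\int_T\sqrt{\mathbf EK_h(x,U)^2}\,dx\Big).$$

**Proof** For $x$ in the $j$th and $y$ in the $k$th quarter of $S$, use the bandwidth $\kappa_j(|j-k|+1)/(4f_S(x))$, with $\kappa_j$ as in (4.1). It is at least $(|j-k|+1)\lambda/4\ge|x-y|$. Hence $\mathbf EK_h(x,U)=f_S(x)$ and $0\le K_h(x,y)\le2/\lambda$ for $x\in S$.

Use the zero kernel outside $(S\cup T)\times S$. The resulting partitions have at most the stated numbers of cells, since the leftmost sample cell can be extended to $-\infty$ without changing the estimate.

On $S$, the estimate is unbiased and has standard deviation at most $1/(\lambda\sqrt n)$. On $T$, its absolute bias is at most $|g-\mathbf EK_h(\cdot,U)|$, and its variance is at most $\mathbf EK_h(\cdot,U)^2/n$. ■

We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Let $g_\omega=g_0+\sum_\nu\omega_\nu\psi_\nu\ge0$ on $T$, for $\omega_\nu\in\{0,1\}$. Assume that $\int g_0\le1$, that the $\psi_\nu$ have disjoint supports and zero integrals, and that $\int\psi_\nu^2/g_0\le C/n$. Then the densities $f_\omega$ of Lemma 5.4 satisfy

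$$\inf_{g_n}\max_\omega\mathbf E\int|g_n-f_\omega|\ge c\sum_\nu\int|\psi_\nu|.\tag{5.5}$$

Indeed, the loss splits over the supports, and the sample distributions at neighboring values of $\omega$ have bounded Kullback–Leibler divergence.

The first construction produces a number of free coordinates proportional to the product of the numbers of cells, while keeping the oracle error parametric.

**Lemma 5.5** *For all integers $r',q\ge1$,*

$$M_n\big(2/\sqrt n;\,r'+7,\,5q+5\big)\ge c\min\big\{1/q,\sqrt{r'q/n}\big\}.$$

**Proof** Take $\lambda=1/r'$, and divide $T=[1,2)$ into cells $A_j=[e_j,e_j+\lambda)$. Start with the bandwidth $h_j=e_j+\lambda$ on $A_j\times S$. It gives

$$g_0(x)=\mathbf EK_h(x,U)=\frac{h_j-x}{2\lambda h_j},\qquad x\in A_j,\tag{5.6}$$

which is at least $1/8$ on the left half of $A_j$.

Divide the left half of $S$ into $q$ blocks, each made of five cells of length $\beta=\lambda/(10q)$. Thus $s'=5q+1$. Put

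$$\alpha=\min\big\{1/(400q),\sqrt{r'q/n}\big\},\qquad\gamma=\alpha\lambda.$$

For each $j$ and each block, define a perturbation acting on the three middle cells $B_1,B_2,B_3$ of the block. On $A_j\times B_k$, it replaces $h_j$ by $h^{(k)}$, where

$$\frac1{h^{(k)}}=\frac1{h_j}+\gamma c_k,\qquad(c_1,c_2,c_3)=(-1,2,-1).$$

Then $0.99\le h^{(k)}\le2.02$ and $|h^{(k)}-h_j|\le9\gamma<\beta/4$. With $u_k(z)=|B_k\cap[z,\infty)|$, the resulting change in $\mathbf EK_h(x,U)$ on $A_j$ is

$$\psi(x)=\frac1{2\lambda}\sum_{k=1}^3\Big(\frac{u_k(x-h^{(k)})}{h^{(k)}}-\frac{u_k(x-h_j)}{h_j}\Big).$$

Since $\sum c_k=0$, this vanishes unless $x-h_j$ lies in the block. The $r'q$ perturbations therefore have disjoint supports, lying in the left halves of the cells. For $y\in B_k$ and either value of the bandwidth,

$$\int_{A_j}K_h(x,y)\,dx=\frac12+\frac{y-e_j}{2h}.$$

Thus $\sum c_k=\sum kc_k=0$ implies $\int\psi=0$. Each $u_k$ is 1-Lipschitz and at most $\beta$, so $|\psi|\le C\alpha$ and $\int\psi^2/g_0\le C\alpha^2\beta\le C/n$.

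Finally, if $x-h_j$ lies in the middle half of $B_1$, then

$$\psi(x)=\frac\gamma{2\lambda}\big(h_j-u_1(x-h_j)+\beta\big)\ge\frac\alpha2.$$

Hence the sum in (5.5) is at least $r'q\alpha\beta/4=\alpha/40$.

Different perturbations change different entries of the bandwidth array, so each $g_\omega$ equals $\mathbf EK_h(\cdot,U)$ for its own bandwidth. As $K_h\le1$ on $T\times S$, Lemma 5.4 bounds the oracle error by $2/\sqrt n$. ■

The second construction places $L$ scales in each location cell. Geometrically spaced scales also underlie the lower bound of Birgé (1987) for monotone densities.

**Lemma 5.6** *Let $r',L\ge1$ be integers with $D=r'L\le n$, and let $q=\lceil(n/D)^{1/3}\rceil$. Then*

$$M_n\Big(3\sqrt{\min\{2^L,D\}/n};\,r'+7,\,8Lq\Big)\ge c(D/n)^{1/3}.$$

**Proof** Take $\lambda=1/(r'n)$, and define

$$t_l=\frac{2^l}D,\qquad z_l=1+t_l,\qquad\eta_l=\frac{z_l}{4Dt_l}=\frac14\Big(2^{-l}+\frac1D\Big).$$

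Then $z_{l+1}-z_l=t_l$, $z_{l+1}\le2z_l$ and $\sum_{l=1}^L2\eta_l\le1$. For each $l=1,\dots,L$, reserve in $S$ one *anchor* cell of $U$-probability $\eta_l$, and $q$ pairs of cells, each cell having probability $w_l=\eta_l/(2q)$. The unused part of $S$ gets the zero kernel on $T$. Thus $s'+4\le L(2q+1)+5\le8Lq$.

The target cells are $A_j=z_{L+1}^{j-1}[1,z_{L+1})$ for $1\le j\le r'$. We describe the bandwidths on $A_1$. On $A_j$ they are multiplied by $z_{L+1}^{j-1}$, and a separate set of bits is used.

The anchor of level $l$ gets bandwidth $z_{l+1}$. Divide $[1/z_{l+1},1/z_l]$ into $q$ equal intervals, one for each pair of level $l$. Denote the endpoints of such an interval by $1/h_+<1/h_-$, and its midpoint by $1/h_0$. The pair gets bandwidths $(h_0,h_0)$ if its bit is 0, and $(h_-,h_+)$ if its bit is 1. There are $Dq$ bits in all. Set

$$g_\omega(x)=\mathbf E\,\frac{\mathbf 1_{[x\le h(x,U)]}}{2h(x,U)},\qquad x\in T.$$

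Since $|U|\le\lambda$ and all positive bandwidths are at least 1,

$$\int_T|g_\omega-\mathbf EK_h(\cdot,U)|\le r'\lambda=1/n.$$

The remaining estimates are invariant under dilation, so we compute on $A_1$. Level $l$ has total probability $2\eta_l$. Its kernels have height at most $1/(2z_l)$ and vanish beyond $1+2t_l$. Therefore $\int g_\omega\le r'\sum_l2\eta_lt_l/z_l=1/2$, and

$$\int_T\sqrt{\mathbf EK_h(x,U)^2}\,dx\le r'\sum_{l=1}^L\frac{t_l\sqrt{2\eta_l}}{z_l}=\frac{\sqrt2}{4L}\sum_{l=1}^L\eta_l^{-1/2}\le\sqrt{\min\{2^L,D\}}.$$

Lemma 5.4 now gives the required bound on the oracle error.

Switching on a bit of level $l$ adds to $g_\omega$ the function

$$\psi=-\frac{w_l}{2h_-}\mathbf 1_{(h_-,h_0]}+\frac{w_l}{2h_+}\mathbf 1_{(h_0,h_+]}.$$

Here we used $1/h_-+1/h_+=2/h_0$, which also gives $\int\psi=0$. The supports are disjoint, and

$$\int|\psi|=w_lh_0\Big(\frac1{h_-}-\frac1{h_0}\Big)=\frac{h_0}{z_{l+1}}\cdot\frac1{16Dq^2},\qquad\frac12\le\frac{h_0}{z_{l+1}}\le1.$$

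On the support of $\psi$, the anchor ensures that $g_0\ge\eta_l/(4z_l)\ge q|\psi|$. Thus $\int\psi^2/g_0\le1/(16Dq^3)\le1/n$, and (5.5) gives the lower bound $c/q$. ■

**Proof of Theorem 3.2** For the upper bound, take the best of the zero estimate, the estimate in (1.2), and $\hat f_n$.

For the lower bound, write $M=M_n(\varepsilon;r,s)$, which is nondecreasing in $\varepsilon$, $r$ and $s$. First take $T=[1,2)$ with the zero kernel, and $g_0=\varepsilon/2$. On each of $n$ equal subintervals, let $\psi_\nu$ take the values $\pm\varepsilon/2$ on the two halves. By Lemma 5.4, the oracle error is at most $\varepsilon/2+n^{-1/2}\le\varepsilon$. Hence (5.5) gives $M\ge c\varepsilon$.

Put $r'=r-7\ge3r/10$. Lemma 5.5 with $q=\min\{\lfloor s/5\rfloor-1,\lceil(n/r)^{1/3}\rceil\}$ yields

$$M\ge c\min\big\{1,\sqrt{rs/n},(r/n)^{1/3}\big\}.\tag{5.7}$$

It remains to prove that $M\ge c\delta$, where $\delta=\min\{1,\sqrt{rs/n},\Delta_n(\varepsilon,r)\}$. Let $L=\lfloor c_0n\delta^3/r\rfloor$, for a small universal constant $c_0\le1$. If $L=0$, then $\delta\le C(r/n)^{1/3}$, and (5.7) suffices.

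If $L\ge1$, then $D=r'L$ satisfies $c_0n\delta^3/7\le D\le n$. We check that Lemma 5.6 applies. For small $c_0$, its number of sample cells is

$$8Lq\le16L^{2/3}(n/r')^{1/3}\le Cc_0^{2/3}\,n\delta^2/r\le s.$$

Put $k=n\varepsilon^2\ge36$. Since $L\le c_0(k/r+\log(2+k))$, either $D\le2c_0k$ or $2^L\le(2+k)^{2c_0}$. For small $c_0$, both cases give $\min\{2^L,D\}\le k/9$, so the oracle error is at most $\varepsilon$. Lemma 5.6 therefore gives $M\ge c\delta$. ■

**Proof of Corollary 3.1** Put $\delta=\sqrt{rs/n}$ and $\varepsilon=\max\{6/\sqrt n,\delta^{3/2}\}$. Then $\Delta_n(\varepsilon,r)\ge\delta$. By Theorem 3.2, every estimate has risk at least $c_1\delta$ at some density with oracle error at most $\varepsilon$, where $c_1$ is universal. The assumptions on $rs$ ensure that $A\varepsilon\le c_1\delta/2$. ■

**Proof of Corollary 3.2** For the lower bound, take $\varepsilon=6/\sqrt n$ in Theorem 3.2. For the upper bound, divide (1.2) and the bound of Theorem 3.1 by $R=R_n(f;r,s)$. Proposition 3.1 gives $k=nR^2\ge c$. The first quotient is thus at most $C\sqrt{rs\log n}$, and the second is at most

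$$Cn^{1/6}k^{-1/2}\big(k+r\log(2+k)\big)^{1/3}\le Cr^{1/3}n^{1/6}.\qquad■$$

**Proof of Theorem 3.3** We use two standard facts (Tsybakov, 2009, Chapter 2).

- By the Varshamov–Gilbert bound, for $\ell\ge8$ there are at least $2^{\ell/8}$ binary words of length $\ell$ at mutual Hamming distance at least $\ell/8$.
- By Fano's inequality, if $F\ge16$ densities are $\delta$-separated in $L_1$ and their pairwise Kullback–Leibler divergences are at most $(\log F)/(2n)$, then their minimax risk is at least $\delta/8$.

Put $q=s-5$, $\ell=\lceil8\log_2q\rceil\le12\log s$, $r'=\lfloor r/2\rfloor$ and $N=r'q$. Take $\lambda$, $T$, $A_j$ and $h_j$ as in Lemma 5.5. Divide the first quarter of $S$ into cells $B_1,\dots,B_q$ of length $\beta=\lambda/(4q)$, and give them distinct words of the above code.

Divide each $B_k$ into $\ell$ equal intervals, one for each letter of its word. Where the letter is 1, let $f_S$ equal $(1-\gamma)/\lambda$ on the left half of the interval and $(1+\gamma)/\lambda$ on the right half. Everywhere else on $S$, let $f_S=1/\lambda$. Here

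$$\gamma=\alpha q\ell,\qquad\alpha=c_0\sqrt{rs\log s/n},$$

with $c_0$ a small universal constant. The hypotheses give $\gamma\le12c_0\le1/24$. With $r_0=2q\ell+3$ and $s'=q+1$, they also give $r_0+r'+3\le r$ and $s'+4=s$.

Let $\pi=(\pi_1,\dots,\pi_{r'})$ be a list of permutations of $\{1,\dots,q\}$. Use the bandwidth $h_j+(\pi_j(k)-k)\beta$ on $A_j\times B_k$, and $h_j$ on the rest of $A_j\times S$. Define

$$g_\pi(x)=\frac{\mathbf P\{U+h(x,U)\ge x\}}{2h_j},\qquad x\in A_j.$$

Since $h\ge1$ and $|h-h_j|\le\lambda/4$, we have $|g_\pi-\mathbf EK_h(\cdot,U)|\le\lambda/8\le1/r$. By Lemma 5.4, the corresponding density $f_\pi$ has oracle error at most $1/r+2/\sqrt n$.

The map $y\mapsto y+h$ carries $B_k$ to the $\pi_j(k)$th of $q$ equal slots in the first quarter of $A_j$. Hence $g_\pi$ is the function (5.6) plus one triangular bump for each letter 1 of the word in each slot. Every bump in $A_j$ has base $1/(4N\ell)$ and height $\alpha/(16h_j)$. In particular, $\int g_\pi\le1$ does not depend on $\pi$.

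The function (5.6) is at least $1/8$ under the bumps. The pairwise $\chi^2$ divergences of the $f_\pi$, and hence their Kullback–Leibler divergences, are therefore at most $C\alpha^2$. If two lists differ in at least $N/2$ entries, then at least $N/2$ slots carry different words, so the two densities are at $L_1$ distance at least $c\alpha$.

There are $(q!)^{r'}\ge(q/e)^N$ lists. At most $2^Nq^{N/2}$ of them differ from a given list in fewer than $N/2$ entries. Since $q\ge995>(2e)^4$, a maximal $N/2$-separated family has

$$F\ge\Big(\frac{\sqrt q}{2e}\Big)^N\ge q^{N/4}$$

members. For small $c_0$, we have $C\alpha^2\le(\log F)/(2n)$. Fano's inequality gives the lower bound $c\alpha$. ■
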